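\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathbb{E}_\omega}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tphi}{\tilde\phi}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Kernel Learning under Mean-Square Proximity Constraints: The Minimax Gap of Every Heterogeneous Network, up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

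\begin{document}
\maketitle

\begin{abstract}
We study a network of $V$ agents that learn kernel predictors of bounded norm under convex Lipschitz losses. Each agent's neighbors must agree with it, in mean square on its own covariates, up to given tolerances. Labeled samples arrive at uniformly random agents. For known covariate distributions, we determine the minimax optimality gap up to a factor $\cO(\log 2V)$, for every graph, all tolerances, all bounded kernels and all such distributions. The answer is the value $\Psi$ of a concave program over the random fields that meet the constraints in expectation. A centralized one-pass method with filtered kernel evaluations is exactly feasible and has gap $\cO(\Psi)$. Every learner that is feasible in expectation has worst-case gap $\Omega(\Psi/\log 2V)$, and dropping the constraints gains at most a squared logarithm of the sample size. When the tolerances are positive, polynomially many unlabeled samples can replace knowledge of the distributions, up to a small additive error and failure probability. Examples show that the usual trace bound can be loose by a power of $V$, and that the gain from collaboration depends on how the agents' covariates overlap.
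\end{abstract}

\section{Introduction}\label{sec:intro}
When the agents of a network observe related but different phenomena, a common model fits none of them well, while isolated models waste data. Proximity constraints are a compromise: neighbors keep separate models, which must lie within a prescribed tolerance of each other \cite{koppel17,singh}. Pradhan, Bedi, Koppel and Rajawat \cite{halk} brought this formulation to reproducing kernel Hilbert spaces (RKHS). Their constraint on an edge $(i,j)$ compares the \emph{predictions} of agents $i$ and $j$ on the covariates of agent $i$. The feasible set therefore depends jointly on the graph, the kernels and the local distributions.

The purpose of the constraints is better accuracy through collaboration, but the guarantee in \cite{halk} does not show such a gain. After $T$ samples per agent, the gap stated for its algorithm HALK is $\cO(T^{-1/2}+\alpha)$, where $\alpha$ is a compression parameter and the constant grows with the network. An isolated agent already attains $T^{-1/2}$. This leaves a basic question open: how small can the gap be on a given heterogeneous network?

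Earlier statistical results address neighboring problems. For one Laplacian budget on parameter vectors, \cite{maurer,wang} bound the excess risk by a trace of the graph's resolvent, and \cite{yousefi} gives localized upper bounds. Even, Massouli\'e and Scaman \cite{even} prove matching bounds for a fixed agent, in the worst case over distributions with given pairwise dissimilarities. Levy and Duchi \cite{levy} treat orthosymmetric feasible sets and worst-case gradients. Results that are tight for each distribution include the covering-number theory of classification \cite{benedek}, large-margin learning under sub-Gaussian product laws \cite{sabato}, and squared-error estimation over one ellipsoid \cite{pathak}. Closest to ours is the work of Juditsky and Nemirovski \cite{juditsky}. They characterize squared-error estimation over intersections of ellipsoids up to a logarithm, for a fixed design with Gaussian noise.

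\begin{table}[t]
\centering
\begin{tabular}{|cccccc|}
\hline
Reference & Similarity imposed on & Gap & Violation & Bound depends on & Decentralized\\
\hline
\cite{koppel17,singh} & parameters, per edge & $\cO(T^{-1/2})$ & $\cO(T^{-1/4})$ & network size & yes\\
\cite{halk} & predictions, per edge & $\cO(T^{-1/2}+\alpha)$ & zero on average & network size & yes\\
\cite{wang} & parameters, in total & $\cO(\sqrt{(V^{-1}+\rho)/T})$ & not enforced & Laplacian spectrum & yes\\
\textbf{This work} & predictions, per edge & $\cO(\Psi)$, $\Omega(\Psi/\log 2V)$ & zero & graph, kernels, covariate laws & no\\
\hline
\end{tabular}
\caption{Guarantees for related formulations; $\rho$ is the relatedness measure of \cite{wang}. The last row assumes mean-square proximity, known covariate laws and random arrivals.}\label{tab}
\end{table}

We answer the question for mean-square proximity, with samples arriving at uniformly random agents. The kernels need only be bounded. The general results assume nothing about eigenfunctions, overlap of supports or Slater margins.
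\begin{itemize}
\item We define a concave program with value $\Psi$ (Sec.~\ref{sec:prob}). Given the covariate laws, a one-pass method (Sec.~\ref{sec:alg}) returns a feasible solution, with a bound on the gap arbitrarily close to $16\Psi$ or smaller (Thm.~\ref{thm:upper}). For positive tolerances, unlabeled data can replace the laws (Corollary~\ref{cor}).
\item On \emph{every} instance, learners that are feasible in expectation have worst-case gap $\Omega(\Psi/\log 2V)$. Arbitrary predictors have worst-case gap $\Omega(\Psi/\log^2(2VT))$ (Thm.~\ref{thm:lower}).
\item We evaluate $\Psi$ on two families of networks (Sec.~\ref{sec:ex}). They show when collaboration gives a linear speedup, when learning stalls at the tolerance, and when only immediate neighbors help.
\end{itemize}

{\bf Discussion of Rates.} One always has $\Psi=\cO(T^{-1/2})$ uniformly in the network, and $\Psi$ can be far smaller; see Table~\ref{tab}. For $V=1$ our bounds give the minimax rate of norm-constrained kernel learning with Lipschitz losses, up to universal constants, for every covariate law. To our knowledge this case is also new. Our results concern the number of labels. Unlike HALK, our method is centralized, we do not bound its model order, and we do not treat other proximity functions.

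\section{Problem Formulation}\label{sec:prob}
Let $(\mathcal V,\mathcal E)$ be a directed graph without loops on $V\ge1$ agents. Agent $i$ has a covariate law $P_i$ on a Borel set $\mathcal X\subset\reals^p$, a loss $\ell_i$, and an RKHS $\cH_i$ with kernel $\kappa_i$. The kernels may differ, for instance in bandwidth. The conditional laws of the real labels $y_i$ given $x_i$ are unknown and arbitrary. For $f=(f_1,\dots,f_V)$ and $\lambda\ge0$, let
\begin{equation}
L(f)=\frac1V\sum_{i}\E\,\ell_i(f_i(x_i),y_i),\qquad S(f)=L(f)+\frac{\lambda}{2V}\sum_i\|f_i\|_{\cH_i}^2 .
\end{equation}
Given a radius $R\in(0,\infty)$ and tolerances $\gamma_{ij}\ge0$, the feasible set is
\begin{equation}\label{eq:F}
\cF=\Big\{f:\ \|f_i\|_{\cH_i}^2\le R^2\ \ \forall i,\qquad \int (f_i-f_j)^2\,dP_i\le\gamma_{ij}^2\ \ \forall (i,j)\in\mathcal E\Big\}.
\end{equation}
This is the problem of \cite{halk} with quadratic proximity, normalized per agent, and with the norm bound assumed there written as a constraint. The set $\cF$ is closed, bounded, convex and symmetric. Let $f^\star$ minimize $S$ over $\cF$. The \emph{gap} of an output $\hat f$ is $\E S(\hat f)-S(f^\star)$.

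\subsection{Stacked Representation}
Give $\cH=\prod_i\cH_i$ the inner product $\ip{f,g}=\frac1V\sum_i\ip{f_i,g_i}_{\cH_i}$. Call $\omega=(i,x)$ a \emph{site}. Let $P$ be the law under which $i$ is uniform and $x\sim P_i$, and write $\Ew$ for integration against $P$. Let $\phi(\omega)\in\cH$ have $i$th block $V\kappa_i(x,\cdot)$ and all other blocks zero. Then
\[
f(\omega):=f_i(x)=\ip{f,\phi(\omega)}.
\]
The network receives $n=VT$ labeled samples, with $T\ge1$, at independent sites $\omega_1,\dots,\omega_n\sim P$.

\subsection{Admissible Random Fields}
Call a random $f\in\cH$ \emph{admissible} if every inequality in \eqref{eq:F} holds in expectation. Let $\cQ$ be the set of second-moment operators $Q=\E[f\otimes f]$ of admissible fields. There are at most $V^2$ constraints, each of the form $\ip{f,C_af}\le c_a$ with $C_a\succeq0$. Hence
\[
\cQ=\{Q\succeq0 \text{ of trace class}:\ \tr(QC_a)\le c_a\ \ \forall a\},
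\]
and $\tr Q\le R^2$ on $\cQ$. The Gram matrix of the field at the sampled sites is $\mathbf K_Q=[\ip{\phi(\omega_t),Q\phi(\omega_{t'})}]_{t,t'\le n}$. Define
\begin{equation}\label{eq:Psi}
N(Q)=\frac1n\,\E\tr \mathbf K_Q^{1/2},\qquad \Psi=\sup_{Q\in\cQ}\Big\{N(Q)-\frac\lambda2\tr Q\Big\}.
\end{equation}
This maximizes a concave function under linear constraints, and it involves no labels.

\begin{remark}[Second moments do not suffice]\label{rem}
Take $V=1$, $\lambda=0$, the linear kernel on the unit ball of $\reals^n$, a uniform index $k$, and $q\in(0,1)$. Under one law, $x=\sqrt q\,e_k$. Under another, $x=e_k$ with probability $q$ and $x=0$ otherwise. Both have second moment $qI/n$. By Lemma~\ref{lem:norm}, the first has $\Psi\ge\frac12R\sqrt{q/n}$ (take $Q=R^2I/n$ and $s=e_k$), and the second has $\Psi\le qR/\sqrt n$. So no formula built from covariance operators alone is equivalent to \eqref{eq:Psi}.
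\end{remark}

\section{Algorithm Development}\label{sec:alg}
Let $\ell_t'$ be a subgradient of the $t$th sampled loss at the current prediction. The functional stochastic gradient of that loss is $\ell'_t\phi(\omega_t)$. It moves only the agent that received the sample. It also has components along which feasible functions hardly vary, and these mostly add noise.

\smallskip
{\bf\noindent Filtered update.} We replace $\phi$ by a \emph{filter} $\tphi\in L^2(P;\cH)$, which may discard some components and spread others over many agents. Steps are measured in $\|f\|_W^2=\ip{f,Wf}$, where $W$ is a bounded positive operator with bounded inverse:
\begin{equation}\label{eq:update}
f_{t+1}=\argmin_{f\in\cF}\Big\{t\,\ell_t'\ip{\tphi(\omega_t),f}+\frac{(t+1)\lambda}2\|f\|^2+\frac{t^2}2\|f-f_t\|_W^2\Big\}.
\end{equation}
Here $f_t\in\cH$ is the stacked iterate. Filtering gradients across agents appears in \cite{even}; our filter also acts within each RKHS and depends on the covariate. The weights $t$ follow \cite{lacoste}.

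\smallskip
{\bf\noindent Filter design.} We choose $(\tphi,W)$ in advance to nearly minimize
\begin{equation}\label{eq:B}
B(\tphi,W)=\sup_{Q\in\cQ}\Big\{2\,\Ew\|Q^{1/2}(\phi-\tphi)\|+4\tr(QW)-2\lambda\tr Q\Big\}+\frac1n\Ew\|\tphi\|_{W^{-1}}^2 .
\end{equation}
The first term is the bias of the filter, and the last is the noise that it lets through. This is a convex--concave saddle-point problem, in the spirit of the preconditioner selection in \cite{levy}. Algorithm~\ref{alg} summarizes the method.

\begin{algorithm}[h]
\caption{Filtered Proximal Kernel Learning}\label{alg}
\begin{algorithmic}
\REQUIRE feasible set $\cF$, filter $\tphi$, operator $W$
\STATE \textbf{initialize} the iterate at $0\in\cH$
\FOR{$t=1,\dots,n-1$}
\STATE Receive $\omega_t=(i_t,x_t)$ and $y_t$, and compute $\ell_t'\in\partial\ell_{i_t}(f_t(\omega_t),y_t)$
\STATE Compute $f_{t+1}$ from \eqref{eq:update}
\ENDFOR
\RETURN $\hat f=\frac{2}{n(n+1)}\sum_{t=1}^n t f_t$
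\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
We first fix terms used in the proofs. For a square-integrable function $\xi$ from sites to a Hilbert space, put
\[
\Sigma_\xi=\Ew[\xi\otimes\xi],\qquad N(\xi)=\frac1n\E\big\|[\xi(\omega_1),\dots,\xi(\omega_n)]\big\|_*,
\]
where $\|\cdot\|_*$ is the nuclear norm. Then $N$ is a seminorm that depends only on the inner products $\ip{\xi(\omega),\xi(\omega')}$, and $N(Q)=N(Q^{1/2}\phi)$.

A \emph{probe} is a Hilbert-valued function $s$ of the site such that
\begin{equation}\label{eq:probe}
\|s(\omega)\|\le1\quad\text{and}\quad \Sigma_s\preceq I/n.
\end{equation}
By taking adjoints, the second condition is equivalent to $\|\Ew[b\,s]\|\le n^{-1/2}\|b\|_{L^2(P)}$ for all scalar $b$. Probes remain probes under averaging, under linear contractions, and under multiplication by scalar functions bounded by one. Throughout, $c$ and $C$ are positive universal constants.

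\begin{assumption}\label{as:1}
Each $\cH_i$ is separable, and $\kappa_i$ is measurable with $\kappa_i(x,x)\le1$.
\end{assumption}
\begin{assumption}\label{as:2}
Each $\ell_i(\cdot,y)$ is convex and $1$-Lipschitz, and $\E|\ell_i(0,y_i)|<\infty$.
\end{assumption}
\begin{assumption}\label{as:3}
The $n=VT$ pairs $(\omega_t,y_t)$ are independent and identically distributed, with $\omega_t\sim P$.
\end{assumption}
Up to scaling, the first two are the kernel and loss conditions of \cite{halk}. The third replaces its synchronous rounds by random arrivals, so each agent receives $T$ samples on average. We begin with the upper bound.

\begin{thm}\label{thm:upper}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold and the laws $P_i$ are known.
\begin{enumerate}
\item[(i)] The output of Algorithm~\ref{alg} always lies in $\cF$. For all label laws, $\E S(\hat f)-S(f^\star)\le B(\tphi,W)$.
\item[(ii)] $\inf_{\tphi,W}B(\tphi,W)\le16\,\Psi$.
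\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:upper}. By Lemma~\ref{lem:norm}, $N(Q)\le\sqrt{\tr Q/T}$, so every instance satisfies
\begin{equation}\label{eq:trivial}
\Psi\le\min\Big\{\frac R{\sqrt T},\ \frac1{2\lambda T}\Big\}.
\end{equation}
These are the classical rates of an isolated agent. Our central result is that $\Psi$ cannot be improved on any instance by more than logarithmic factors.

\begin{thm}\label{thm:lower}
Suppose Assumptions \ref{as:1} and \ref{as:3} hold and $\ell_i(v,y)=|v-y|$. Fix any graph, tolerances, kernels, covariate laws, $R$ and $\lambda$, all known to the learner. The suprema below are over label laws supported in $[-R,R]$.
\begin{enumerate}
\item[(i)] If a learner's output $\hat f$ meets each constraint of \eqref{eq:F} in expectation under all such laws, then
\[
\sup\big\{\E S(\hat f)-S(f^\star)\big\}\ge \frac{c\,\Psi}{\log 2V}.
\]
\item[(ii)] If a learner outputs arbitrary measurable predictors $\hat h=(\hat h_1,\dots,\hat h_V)$, then
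\[
\sup\big\{\E L(\hat h)-S(f^\star)\big\}\ge \frac{c\,\Psi}{\log^2 2n}.
\]
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:lower}. Both parts allow randomization and unlimited communication, so they apply to decentralized methods. Together with Thm.~\ref{thm:upper}, part (i) places the minimax gap between $c\Psi/\log2V$ and $16\Psi$. In part (ii) the learner may leave the RKHS, violate every constraint and pay no regularizer. Thus exact feasibility costs at most a factor $\cO(\log^22n)$ in the worst-case gap.

Relaxing to covariances and shrinking a Gaussian vector into the feasible set is the device of \cite{juditsky}. The additional difficulty here is that the loss derivatives are bounded and the random design is arbitrary. We generate labels from a probe of strength $\epsilon$, and show that their posterior mean is again a probe, of strength $\cO(\epsilon^2)$. The learner's own output is an admissible field, so \eqref{eq:Psi} limits what it can gain from that posterior.

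The covariate laws need not be known if unlabeled data are available. The following is proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
Let Assumptions \ref{as:1}--\ref{as:3} hold, let $\gamma=\min\{R,\min_{ij}\gamma_{ij}\}>0$, and let $\tau\in(0,\frac12)$. Suppose that each agent also has $U\ge16V^2(R/\gamma)^4\tau^{-3}$ independent unlabeled draws from $P_i$. There is a learner, not depending on the $P_i$, whose output lies in $\cF$ with probability at least $1-\tau$ and has gap at most $16\Psi+C\tau R$.
\end{corollary}

\section{Examples}\label{sec:ex}
We now evaluate $\Psi$ in two settings. In both, $\lambda=0$, the graph is symmetric, connected and $d$-regular with $d\ge1$, the kernel $\kappa$ is common, and $\gamma_{ij}=\gamma>0$. The proofs are in Appendix~\ref{app:ex}.

\subsection{Common Covariates}
Let all $P_i$ equal $P_0$. Suppose the RKHS has an orthonormal basis $\{\sqrt{\nu_k}\chi_k\}$, where the $\chi_k$ are orthonormal in $L^2(P_0)$ and $|\chi_k|\le A$. Continuous translation-invariant kernels with uniform covariates on a torus qualify. Let $0=\mu_1<\mu_2\le\dots\le\mu_V$ be the eigenvalues of the normalized graph Laplacian, and set
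\[
b_{kl}=\min\{R^2\nu_k,\ \gamma^2/(2\mu_l)\}.
\]
\begin{prop}\label{prop:common}
Suppose also that the graph is vertex- and edge-transitive. Let $Z_n$ be the sum of the $n$ largest $b_{kl}$, or of all of them if there are fewer. Then
\[
\frac1{2A}\sqrt{Z_n/n}\le\Psi\le\sqrt{8Z_n/n}.
\]
\end{prop}
For instance, let $R=1$, $\gamma\le1$ and $\nu_k\asymp k^{-\beta}$ with $\beta>1$, and let $\mu_2$ be bounded away from zero. Then $Z_n\asymp1+V\sum_{k\le T}\min\{k^{-\beta},\gamma^2\}$, so
\begin{equation}\label{eq:sobolev}
\Psi\asymp\frac1{\sqrt{VT}}+\min\Big\{\gamma,\ \frac{\gamma^{1-1/\beta}}{\sqrt T}\Big\}.
\end{equation}
In a large network there are up to three phases. The agents enjoy a linear speedup until $VT\approx\gamma^{-2}$. The value then stalls at $\gamma$ until $T\approx\gamma^{-2/\beta}$. After that the agents begin to learn their differences.

Without a filter, taking $\tphi=\phi$ and $W$ proportional to $\mathrm{diag}(1/b_{kl})$ in the product basis of $L^2(P)$ gives the usual trace bound, with $Z_\infty$ in place of $Z_n$. That bound misses the term $\gamma$ in the minimum in \eqref{eq:sobolev}. For $\gamma=(VT)^{-1/2}$ and fixed $T$, it is too large by a factor of order $V^{1/(2\beta)}$.

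\subsection{Separated Covariates}
\begin{prop}\label{prop:sep}
Let $P_i$ be the point mass at $x_i$, where $\kappa(x_i,x_j)=\mathbf 1\{i=j\}$. Then, with universal constants,
\[
\Psi\asymp T^{-1/2}\min\{R,\ \gamma+R/\sqrt{d+1}\}.
\]
\end{prop}
As $\gamma\to0$ on a ring, this stays of order $R/\sqrt T$. If the $x_i$ coincide instead, each agent faces the same one-dimensional problem as before, but Proposition~\ref{prop:common} gives the limiting order $R/\sqrt{VT}$. The graph and the tolerances alone therefore do not determine the value of collaboration.

\section{Conclusion}
For mean-square proximity, Lipschitz losses, random arrivals and known covariate laws, the program \eqref{eq:Psi} gives the minimax gap of every heterogeneous kernel network up to a factor $\cO(\log2V)$. A filtered proximal method attains the upper bound without violating any constraint. It remains open to close the logarithmic gap, to treat absolute-difference proximity, and to find how much communication and how large a dictionary are needed to reach $\Psi$.

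\appendices

\section{Proof of Thm.~\ref{thm:upper}}\label{app:upper}
Part (ii) uses Lemma~\ref{lem:norm}, which is stated and proved in Appendix~\ref{app:norm}.

\smallskip
{\bf\noindent Part (i).} The output is a convex combination of points of $\cF$. For the analysis, define $f_{n+1}$ by \eqref{eq:update} with the $\lambda$ term omitted. Write $\tphi_t=\tphi(\omega_t)$ and
\[
D_t=\|f_t-f^\star\|_W^2,\qquad r(f)=\tfrac\lambda2\big(\|f\|^2-\|f^\star\|^2+\|f-f^\star\|^2\big).
\]
The objective in \eqref{eq:update} is quadratic with Hessian $(t+1)\lambda I+t^2W$. Comparing its minimizer over $\cF$ with $f^\star$ gives
\[
t\ell'_t\ip{\tphi_t,f_{t+1}-f^\star}+(t+1)r(f_{t+1})\le\tfrac{t^2}2\big(D_t-D_{t+1}-\|f_{t+1}-f_t\|_W^2\big),
\]
where the $r$ term is absent for $t=n$. Since $|\ell_t'|\le1$,
\[
t\ell_t'\ip{\tphi_t,f_t-f_{t+1}}\le\tfrac{t^2}2\|f_{t+1}-f_t\|^2_W+\tfrac12\|\tphi_t\|^2_{W^{-1}}.
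\]
Add the two inequalities and sum over $t$. Using $r(0)=0$ and $t^2-(t-1)^2\le2t$, we obtain
\begin{equation}\label{eq:regret}
\sum_{t=1}^nt\big[\ell_t'\ip{\tphi_t,f_t-f^\star}+r(f_t)-D_t\big]\le\frac12\sum_{t=1}^n\|\tphi_t\|^2_{W^{-1}}.
\end{equation}
Let $\E_t$ denote expectation given the first $t-1$ samples, and let $g=(f_t-f^\star)/2\in\cF$. Convexity of the losses gives
\[
S(f_t)-S(f^\star)\le\E_t\big[\ell_t'\ip{\tphi_t,f_t-f^\star}+r(f_t)-D_t\big]+\Big\{2\Ew|\ip{g,\phi-\tphi}|+4\|g\|_W^2-2\lambda\|g\|^2\Big\}.
\]
The term in braces is the one in \eqref{eq:B} at $Q=g\otimes g\in\cQ$. Multiply by $2t/(n(n+1))$, sum, and take expectations. Then \eqref{eq:regret} and Jensen's inequality prove (i).

\smallskip
{\bf\noindent Part (ii).} Fix $\varepsilon>0$. Since $\cH$ is separable and $\|\phi\|^2\le V$, there is a finite-rank orthogonal projection $\Pi$ with $R\,\Ew\|\phi-\Pi\phi\|\le\varepsilon$. Let $\mathcal Z$ be the closure of $\{(\Pi Q\Pi,\tr Q):Q\in\cQ\}$, a compact convex set. For $(Q_0,\tau)\in\mathcal Z$, $\tphi\in L^2(P;\Pi\cH)$ and $W\succ0$ on $\Pi\cH$, put
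\[
\mathcal L=2\Ew\|Q_0^{1/2}(\Pi\phi-\tphi)\|+4\tr(Q_0W)-2\lambda\tau+\tfrac1n\Ew\|\tphi\|^2_{W^{-1}}.
\]
This is continuous and concave in $(Q_0,\tau)$. It is convex in $(\tphi,W)$, because $(v,W)\mapsto\ip{v,W^{-1}v}$ is jointly convex. Under these conditions, Fan's minimax theorem \cite{fan} gives $\inf_{\tphi,W}\max_{\mathcal Z}\mathcal L=\max_{\mathcal Z}\inf_{\tphi,W}\mathcal L$.

Fix $(Q_0,\tau)$ and $\eta,\eta'>0$, and let $A=(Q_0+\eta I)^{1/2}$ on $\Pi\cH$. For any $\tilde\xi\in L^2(P;\Pi\cH)$, choose
\[
\tphi=A^{-1}\tilde\xi,\qquad W=\frac1{2\sqrt n}A^{-1}(\Sigma_{\tilde\xi}+\eta'I)^{1/2}A^{-1}.
\]
Using $Q_0\preceq A^2$ and letting $\eta'\to0$, we get
\[
\inf\mathcal L\le2\Ew\|A\Pi\phi-\tilde\xi\|+4n^{-1/2}\tr\Sigma_{\tilde\xi}^{1/2}-2\lambda\tau .
\]
Minimize over $\tilde\xi$, apply Lemma~\ref{lem:norm}(c), and let $\eta\to0$. This yields $\inf\mathcal L\le8N(Q_0^{1/2}\Pi\phi)-2\lambda\tau$.

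The right side is continuous on $\mathcal Z$. At $(\Pi Q\Pi,\tr Q)$ it equals $8N(Q^{1/2}\Pi\phi)-2\lambda\tr Q$. By Lemma~\ref{lem:norm}(a) and $\|Q^{1/2}\|\le R$, this is at most
\[
8N(Q)-2\lambda\tr Q+8\varepsilon=16\Big[N(Q/4)-\frac\lambda2\tr(Q/4)\Big]+8\varepsilon\le16\Psi+8\varepsilon .
\]
So some pair $(\tphi,W)$ has $\max_{\mathcal Z}\mathcal L\le16\Psi+9\varepsilon$. Extend $W$ by $\varepsilon R^{-2}I$ on the orthogonal complement of $\Pi\cH$. In \eqref{eq:B} the extension adds at most $4\varepsilon$, and replacing $\Pi\phi$ by $\phi$ adds at most $2\varepsilon$. Hence $B\le16\Psi+15\varepsilon$. \hfill$\blacksquare$

\section{Proof of Thm.~\ref{thm:lower}}\label{app:lower}
We use Lemmas~\ref{lem:norm} and~\ref{lem:labels}, stated in Appendices~\ref{app:norm} and~\ref{app:labels}. If $\Psi=0$, the labels $y=0$ prove both claims, so assume $\Psi>0$.

For $\theta>0$ let $\Psi_\theta=\sup_{\cQ}\{\theta N(Q)-\frac\lambda2\tr Q\}$. For $\rho\in(0,1]$,
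\begin{equation}\label{eq:scale}
\rho^2\Psi_\theta\le\Psi_{\rho\theta}\le\rho\Psi_\theta .
\end{equation}
The first inequality follows on replacing $Q$ by $\rho^2Q$, and the second from $\lambda\ge\rho\lambda$. The supremum may be restricted to $Q$ of finite rank, because spectral truncations of $Q$ stay in $\cQ$ and their values converge.

For such a $Q$, write $Q=FF^*$ with $F:\reals^d\to\cH$, and set $\xi=F^*\phi$. Lemma~\ref{lem:norm}(c) gives a probe $s$ with
\begin{equation}\label{eq:witness}
\Ew\ip{s,\xi}=\bar N(\xi)\ge N(Q).
\end{equation}
Let $z\sim\mathcal N(0,I_d)$. If a matrix $G\succeq0$ has eigenvalues $g_k$ summing to at most one, then $\E e^{z^\top Gz/4}=\prod_k(1-g_k/2)^{-1/2}\le\sqrt2$. Apply Markov's inequality with $G=F^*C_aF/c_a$ to each constraint with $c_a>0$. Constraints with $c_a=0$ hold almost surely. For $\delta>0$, the event $\cB=\{\delta Fz\notin\cF\}$ therefore satisfies
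\begin{equation}\label{eq:tail}
\Pr(\cB)\le\sqrt2\,V^2e^{-1/(4\delta^2)}.
\end{equation}
We let the label laws depend on $z$, and bound the supremum from below by the average over $z$.

\smallskip
{\bf\noindent Part (i).} Set $\delta^{-2}=60\log2V$, $\theta=1/32$ and $\epsilon=2\theta\delta$. Take the signs $\sigma$ of Lemma~\ref{lem:labels} for $(s,\epsilon)$, and the labels $y=R\sigma$. We have $|v-R\sigma|\ge R-\sigma v$, with equality when $|v|\le R$. So the objective under $z$ satisfies
\begin{equation}\label{eq:linear}
S_z(f)\ge R-\Ew[f(\omega)m(\omega,z)]+\tfrac\lambda2\|f\|^2,\quad\text{with equality on }\cF .
\end{equation}

We first bound the optimum, using the feasible function $f^z=\delta Fz\,\mathbf 1_{\cB^c}$. Define $\Xi:\reals^d\to L^2$ by $\Xi v=\mathbf 1_{\cB}\ip{v,z}$. By Cauchy--Schwarz and \eqref{eq:tail}, $\|\Xi\|\le(3\Pr(\cB))^{1/4}\le1/8$. Lemma~\ref{lem:labels}(b) shows that $\omega\mapsto8\,\Xi^*m(\omega,\cdot)/\epsilon$ is a probe. Therefore Lemma~\ref{lem:labels}(a), \eqref{eq:witness} and Lemma~\ref{lem:norm}(b) give
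\[
\E\,\Ew[f^zm]=\delta\epsilon\sqrt{2/\pi}\;\Ew\ip{s,\xi}-\delta\,\Ew\ip{\Xi^*m,\xi}\ge\delta\epsilon\big(\sqrt{2/\pi}-\tfrac14\big)N(Q)\ge\theta\delta^2N(Q).
\]
Since $\E\|f^z\|^2\le\delta^2\tr Q$, it follows that
\begin{equation}\label{eq:opt}
\E\min_{\cF}S_z\le R-\delta^2\big[\theta N(Q)-\tfrac\lambda2\tr Q\big].
\end{equation}

We next bound the learner. Its output is a function of the data $\cD$ of Lemma~\ref{lem:labels}. Averaged over $z$ and $\cD$, it is an admissible field, so $\hat Q=\E[\hat f\otimes\hat f]\in\cQ$. The map $\omega\mapsto\hat f(\omega)\in L^2$ has inner products $\ip{\phi(\omega),\hat Q\phi(\omega')}$. By Lemma~\ref{lem:labels}(c) and Lemma~\ref{lem:norm}(b),
\[
\E\,\Ew[\hat f m]=\Ew\ip{\hat f(\omega),\hat m(\omega)}_{L^2}\le4\epsilon^2N(\hat Q).
\]
As $4\epsilon^2=\theta\delta^2/2$, \eqref{eq:linear} and \eqref{eq:scale} give
\[
\E S_z(\hat f)\ge R-\Psi_{4\epsilon^2}\ge R-\tfrac12\delta^2\Psi_\theta .
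\]
Subtract \eqref{eq:opt} and take the supremum over $Q$. The worst-case gap is at least $\frac12\delta^2\Psi_\theta\ge\frac12\delta^2\theta^2\Psi$, which proves (i).

\smallskip
{\bf\noindent Part (ii).} Choose $Q$ of finite rank with $N(Q)-\frac\lambda2\tr Q\ge\Psi/2$, and put $a=\bar N(\xi)$. Then $a\ge\Psi/2$ and $\frac\lambda2\tr Q\le a$. We first split $\xi$ into pieces that are, in total, well aligned with $s$.

Choose $\tilde\xi$ with
\[
\Ew\|\xi-\tilde\xi\|+n^{-1/2}\sum_k\zeta_k\le2a,
\]
where $\zeta_k$ are the eigenvalues of $\Sigma_{\tilde\xi}^{1/2}$. In particular, $\zeta_k\le2a\sqrt n$ and $\Ew\|\xi\|\le2a\sqrt n$. Put the eigenvectors with $\zeta_k\le2a/\sqrt n$ in one group. Divide the others into groups within which $\zeta_k$ varies by at most a factor two. This gives $M\le1+\lceil\log_2n\rceil$ groups, with orthogonal projections $\Pi_l$. Let $\xi_l=\Pi_l\xi$, $s_l=\Pi_ls$ and $Q_l=F\Pi_lF^*\in\cQ$.

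For a group of dimension $d_l$, Cauchy--Schwarz and \eqref{eq:probe} give
\[
\Ew\big[\|\Pi_l\tilde\xi\|\,\|s_l\|\big]\le\Big(\sum_{k\in l}\zeta_k^2\Big)^{1/2}\min\{1,d_l/n\}^{1/2}.
\]
This is at most $2a$ for the first group, and at most $2n^{-1/2}\sum_{k\in l}\zeta_k$ for each other group. Also $\sum_l\|\Pi_l(\xi-\tilde\xi)\|\|s_l\|\le\|\xi-\tilde\xi\|$. Hence
\begin{equation}\label{eq:groups}
\sum_l\Ew\big[\|\xi_l\|\|s_l\|\big]\le6a,\qquad\sum_l\Ew\ip{s_l,\xi_l}=a,\qquad\sum_l\tfrac\lambda2\tr Q_l\le a .
\end{equation}

Set $\Lambda^2=C_0\log2n$, $\epsilon=1/(48\Lambda)$ and $\delta=\epsilon/4$, where $C_0$ is a large universal constant. For group $l$, take the signs of Lemma~\ref{lem:labels} for $(s_l,\epsilon)$, and the labels
\[
y=\sigma Y(\omega),\qquad Y=\Lambda\delta\|\xi_l\|.
\]
They lie in $[-R,R]$ because $\|\xi(\omega)\|\le R$. Let $[v]$ denote $v$ clipped to $[-Y,Y]$. The conditional expected loss of a prediction $v$ is $\max\{|v|,Y\}-m[v]$, and
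\begin{equation}\label{eq:clip}
Y-m[v]\le\max\{|v|,Y\}-m[v]\le Y-mv+2(|v|-Y)_+ .
\end{equation}
The left inequality, conditioning on $\cD$, and Lemma~\ref{lem:labels}(c) show that every learner has
\[
\E L_z(\hat h)\ge\Ew Y-\Ew\big[Y\,\E|\hat m|\big]\ge\Ew Y-2\Lambda\delta\epsilon^2\,\Ew\big[\|\xi_l\|\|s_l\|\big].
\]

To bound the optimum, use $\delta F\Pi_lz$ when it is feasible and $0$ otherwise. By \eqref{eq:tail} for $Q_l$, and since $V\le n$, the infeasible event has probability at most $4n^2e^{-\Lambda^2}$. By Cauchy--Schwarz, it changes the mean of $mv$ at a site by at most $2ne^{-\Lambda^2/2}\delta\|\xi_l\|$. By the Gaussian tail bound, the last term of \eqref{eq:clip} has mean at most $2e^{-\Lambda^2/2}\delta\|\xi_l\|$. With Lemma~\ref{lem:labels}(a) and $\Ew\|\xi_l\|\le2a\sqrt n$, we get
\[
\E\min_\cF S_z\le\Ew Y-\delta\epsilon\sqrt{2/\pi}\;\Ew\ip{s_l,\xi_l}+\tfrac\lambda2\delta^2\tr Q_l+8n^{3/2}e^{-\Lambda^2/2}\delta a .
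\]
By \eqref{eq:groups}, the average gaps of the $M$ constructions sum to at least
\[
\delta a\Big[\epsilon\sqrt{2/\pi}-12\Lambda\epsilon^2-\delta-8Mn^{3/2}e^{-\Lambda^2/2}\Big].
\]
The second and third terms each equal $\epsilon/4$. For $C_0$ large enough, the fourth is at most $\epsilon/8$ for all $n$. So one construction has average gap at least $\delta\epsilon a/(8M)\ge c\Psi/\log^22n$. \hfill$\blacksquare$

\section{Statement and Proof of Lemma~\ref{lem:norm}}\label{app:norm}
The lemma is a noncommutative Rosenthal-type estimate, of the kind developed in \cite{junge}. We give a direct proof.

\begin{lemma}\label{lem:norm}
Let $\xi$ be a square-integrable Hilbert-valued function of the site.
\begin{enumerate}
\item[(a)] $N(\xi)\le\min\{\Ew\|\xi\|,\ n^{-1/2}\tr\Sigma_\xi^{1/2}\}$. In particular, $N(Q)\le\sqrt{\tr Q/T}$.
\item[(b)] $\Ew\ip{s,\xi}\le2N(\xi)$ for every probe $s$.
\item[(c)] Suppose that the Hilbert space has finite dimension, and let
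\[
\bar N(\xi)=\inf_{\tilde\xi}\big\{\Ew\|\xi-\tilde\xi\|+n^{-1/2}\tr\Sigma_{\tilde\xi}^{1/2}\big\}.
\]
Then some probe satisfies $\Ew\ip{s,\xi}=\bar N(\xi)$, and $N(\xi)\le\bar N(\xi)\le2N(\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A nuclear norm is at most the sum of the column norms, which gives the first bound. It is also at most the sum of the row norms. Taking rows in an eigenbasis of $\Sigma_\xi$ and using Jensen's inequality gives the second. For $\xi=Q^{1/2}\phi$, we have $\tr\Sigma_\xi^{1/2}=\|Q^{1/2}\Sigma_\phi^{1/2}\|_*\le\sqrt{V\tr Q}$.

(b) Let $N^*\le\Ew\|\xi\|$ be the supremum of $\Ew\ip{s,\xi}$ over probes. Fix a probe, write $s_t=s(\omega_t)$, and let $J=\frac14\sum_ts_t\otimes s_t$. The operator $O=(I+J)^{-1}[s_1,\dots,s_n]$ is a contraction, since $OO^*=4J(I+J)^{-2}\preceq I$. By trace duality and exchangeability,
\begin{equation}\label{eq:dual}
N(\xi)\ge\E\ip{(I+J)^{-1}s_1,\xi(\omega_1)}.
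\end{equation}
The contraction $G=(I+J-\frac14s_1\otimes s_1)^{-1}$ is independent of $\omega_1$. By the Sherman--Morrison formula, $(I+J)^{-1}s_1=(1-\rho)Gs_1$ for a random scalar $\rho\in[0,\frac14]$. So the right side of \eqref{eq:dual} equals $\Ew\ip{s-r,\xi}$, where
\[
r(\omega_1)=(I-\E G)s_1+\E[\rho\,Gs_1\mid\omega_1].
\]
Since $0\preceq I-\E G\preceq\E J\preceq I/4$, the first summand is one quarter of a probe. For fixed $\omega_2,\dots,\omega_n$, so is $\omega_1\mapsto\rho Gs_1$, and hence so is its average. Thus $2r$ is a probe, and $N(\xi)\ge\Ew\ip{s,\xi}-N^*/2$. Taking the supremum over $s$ gives $N(\xi)\ge N^*/2$.

(c) The quantity $\tr\Sigma_{\tilde\xi}^{1/2}$ is the nuclear norm of the operator $v\mapsto\ip{v,\tilde\xi}\in L^2(P)$. So $\bar N$ is a seminorm, dominated by the $L^2$ norm. By the Hahn--Banach and Riesz theorems, there is $s$ with $\Ew\ip{s,\xi}=\bar N(\xi)$ and $\Ew\ip{s,\xi'}\le\bar N(\xi')$ for all $\xi'$. The bound $\bar N(\xi')\le\Ew\|\xi'\|$ forces $\|s\|\le1$ almost everywhere. For a unit vector $v$, the choice $\xi'=\ip{s,v}v$ gives
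\[
\Ew\ip{s,v}^2\le n^{-1/2}\big(\Ew\ip{s,v}^2\big)^{1/2}.
\]
So $s$ is a probe, after modification on a null set. The two inequalities follow from (a) and (b).
\end{proof}

\section{Statement and Proof of Lemma~\ref{lem:labels}}\label{app:labels}
\begin{lemma}\label{lem:labels}
Let $s$ be an $\reals^d$-valued probe, $\epsilon\in(0,\frac12]$ and $z\sim\mathcal N(0,I_d)$. At a site $\omega$, draw a fresh $w\sim\mathcal N(0,1)$ and set
\[
u=\epsilon\ip{s(\omega),z}+\sqrt{1-\epsilon^2\|s(\omega)\|^2}\;w,\qquad\sigma=\operatorname{sign}u,\qquad m(\omega,z)=\E[\sigma\mid\omega,z].
\]
Let $\cD$ consist of $(\omega_t,u_t)_{t\le n}$ and an independent random seed, with the sites independent of $z$. Let $\hat m(\omega)=\E[m(\omega,z)\mid\cD]$. Regard $m$ and $\hat m$ as functions of $\omega$ with values in the space $L^2$ of square-integrable random variables. Then:
\begin{enumerate}
\item[(a)] $\E[m(\omega,z)z]=\epsilon\sqrt{2/\pi}\,s(\omega)$.
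\item[(b)] $m/\epsilon$ is a probe.
\item[(c)] $\hat m/(2\epsilon^2)$ is a probe, and $\|\hat m(\omega)\|_{L^2}\le2\epsilon^2\|s(\omega)\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At a fixed site, $u$ is standard normal and $\E[z\mid u]=\epsilon s(\omega)u$. Hence $\E[\sigma z]=\epsilon s(\omega)\E|u|$.

(b) Differentiating the normal distribution function gives $\nabla_zm=\rho(\omega,z)s(\omega)$, with
\[
0\le\rho\le\epsilon\sqrt{2/\pi}\,(1-\epsilon^2)^{-1/2}\le\epsilon .
\]
Consider $g_\omega(z)=m(\omega,z)$ and $g_b(z)=\Ew[b(\omega)m(\omega,z)]$. Both are odd in $z$, so they have mean zero. Since $s$ is a probe,
\begin{equation}\label{eq:grad}
\|\nabla g_\omega\|\le\epsilon\|s(\omega)\|,\qquad\|\nabla g_b\|\le\epsilon n^{-1/2}\|b\|_{L^2(P)} .
\end{equation}
The Gaussian Poincar\'e inequality \cite{blm} states that $\operatorname{Var}g(v)\le\E\ip{\nabla g(v),\Gamma\nabla g(v)}$ for $v\sim\mathcal N(0,\Gamma)$. With \eqref{eq:grad}, it gives both probe conditions.

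(c) Given the sites, the $u_t$ are linear Gaussian observations of $z$, with information matrix
\[
J=\sum_t\frac{\epsilon^2s(\omega_t)s(\omega_t)^\top}{1-\epsilon^2\|s(\omega_t)\|^2},\qquad\E J\preceq\tfrac43\epsilon^2I .
\]
So, given the sites, $z=\hat z+z'$, where $z'$ is independent of the observations and the posterior mean $\hat z$ is centered Gaussian with covariance $I-(I+J)^{-1}\preceq J$.

Let $g$ be $g_\omega$ or $g_b$. Then $\E[g\mid\cD]=\E_{z'}g(\hat z+z')$, which has mean zero given the sites. Apply the Poincar\'e inequality in $\hat z$, and then Jensen's inequality in $z'$:
\[
\E\big(\E[g\mid\cD]\big)^2\le\E\ip{\nabla g(z),J\nabla g(z)}\le\tfrac43\epsilon^2\,\E\|\nabla g(z)\|^2 .
\]
The last step uses the independence of $z$ and $J$. Combining this with \eqref{eq:grad} proves (c).
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
{\bf\noindent The learner.} Give each agent $U$ slots, and draw independent uniform indices $v_t\in\{1,\dots,U\}$. Put the $t$th labeled sample in slot $(i_t,v_t)$ unless that slot is occupied. Fill the remaining slots with unlabeled draws, whose labels we regard as hidden.

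The resulting pool has $U$ independent samples per agent and is independent of the pairs $(i_t,v_t)$. Given the pool, the contents of the slots $(i_t,v_t)$ are thus $n$ independent draws from its empirical law, and all are labeled. Mark by a hat the objects defined from this empirical law, with squared tolerances tightened to $(1-\tau)\gamma_{ij}^2$ in the manner of \cite{halk}. The learner picks a pair with $\hat B\le\inf\hat B+\tau R$, which needs only covariates. It then runs Algorithm~\ref{alg} on $\hat\cF$ with these $n$ draws.

\smallskip
{\bf\noindent Feasibility.} On $\cH_i\oplus\cH_j$, the edge constraint is the quadratic form of $C_{ij}=\E[\chi\otimes\chi]$, where $\chi=(\kappa_i(x,\cdot),-\kappa_j(x,\cdot))$ and $x\sim P_i$. As $\|\chi\|^2\le2$, we have $\E\|\hat C_{ij}-C_{ij}\|_{\rm HS}^2\le4/U$. By Chebyshev's inequality and a union bound, the event
\[
\mathcal A=\{2R^2\|\hat C_{ij}-C_{ij}\|\le\tau\gamma^2\text{ for all edges}\}
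\]
has probability at least $1-\tau$. On $\mathcal A$ we have $(1-2\tau)\cF\subset\hat\cF\subset\cF$ and $\hat\cQ\subset\cQ$. This proves the feasibility claim.

\smallskip
{\bf\noindent The gap.} By Thm.~\ref{thm:upper} and \eqref{eq:trivial}, there is a population pair $(\tphi,W)$ with
\[
B\le16\Psi+\tau R,\qquad B\le17R/\sqrt T,\qquad\lambda B\le9/T .
\]
Both summands of \eqref{eq:B} are nonnegative. Every $f$ with $\|f\|=\gamma/(2\sqrt V)$ is feasible, so testing \eqref{eq:B} at $f\otimes f$ gives $\|W\|\le BV/\gamma^2+\lambda/2$. Since $\Ew\|\tphi\|^2\le nB\|W\|$, the function $\psi=\phi-\tphi$ satisfies $\Ew\|\psi\|^2\le CV^2R^2/\gamma^2$.

Symmetrization and contraction \cite{blm}, applied to the $VU$ independent slots, give
\begin{align*}
\E\sup_{\|g\|\le1}\big|(\hat\E_\omega-\Ew)|\ip{g,\psi}|\big|&\le4\sqrt{\Ew\|\psi\|^2/(VU)}\le C\tau,\\
\E\sup_{\|f\|\le R}\big|(\hat S-S)(f)-(\hat S-S)(0)\big|&\le4R/\sqrt U\le C\tau R.
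\end{align*}
For $g\sim\mathcal N(0,Q)$ with $Q\in\cQ$, we have $\|Q^{1/2}\psi\|=\sqrt{\pi/2}\,\E_g|\ip{g,\psi}|$ and $\E\|g\|\le R$. So the first bound controls the bias term of \eqref{eq:B} uniformly in $Q$. The empirical version of the last term of \eqref{eq:B} is unbiased. Hence $\E[\mathbf 1_{\mathcal A}\inf\hat B]\le B+C\tau R$. Off $\mathcal A$, we have $\inf\hat B\le16R$ by Thm.~\ref{thm:upper}(ii) and \eqref{eq:trivial}. Applying Thm.~\ref{thm:upper}(i) given the pool now yields
\[
\E\big[\hat S(\hat f)-\min_{\hat\cF}\hat S\big]\le16\Psi+C\tau R .
\]
The second uniform bound replaces $\hat S$ by $S$ at a further cost $C\tau R$. Finally, $\min_{\hat\cF}S-S(f^\star)$ is at most $2\tau R$ on $\mathcal A$, by using $(1-2\tau)f^\star$. It is always at most $R$, by using $0$. Its mean is thus at most $3\tau R$. \hfill$\blacksquare$

\section{Proofs of Propositions~\ref{prop:common} and~\ref{prop:sep}}\label{app:ex}
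For an admissible field $f$ with second moment $Q$, we compute $N(Q)$ as $N(\xi)$ with $\xi(\omega)=f(\omega)\in L^2$.

\smallskip
{\bf\noindent Proposition~\ref{prop:common}.} Let $u_l$ be Laplacian eigenvectors, orthonormal for the uniform law on $\mathcal V$. Write $f_i(x)=\sum_{kl}c_{kl}\chi_k(x)u_l(i)$ and $q_{kl}=\E c_{kl}^2$. Averaging the constraints over vertices and over edges gives
\begin{equation}\label{eq:avg}
\sum q_{kl}/\nu_k\le R^2,\qquad 2\sum\mu_lq_{kl}\le\gamma^2 .
\end{equation}
Hence $\sum q_{kl}/b_{kl}\le2$. By Lemma~\ref{lem:norm}(a), a single term of the expansion has $N\le\sqrt{q_{kl}/n}$. By Cauchy--Schwarz, the $n$ terms with the largest $b_{kl}$ contribute at most $\sqrt{2Z_n/n}$. The remaining terms have $b_{kl}\le Z_n/n$. Their sum contributes at most its $L^2$ norm, which is at most $\sqrt{2Z_n/n}$. This proves the upper bound.

For the lower bound, choose weights $w_{kl}\in[0,1]$ with $\sum w_{kl}\le n$ and $\sum w_{kl}b_{kl}=Z_n$. Split ties equally, so that $w_{kl}$ depends on $l$ only through $\mu_l$. With independent standard normal $z_{kl}$, let
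\[
c_{kl}=b_{kl}\sqrt{w_{kl}/Z_n}\;z_{kl},\qquad s(i,x)=\frac1{A\sqrt n}\sum_{kl}\sqrt{w_{kl}}\,\chi_k(x)u_l(i)\,z_{kl}.
\]
Then $\sum q_{kl}/b_{kl}=1$, so \eqref{eq:avg} holds. The law of $f$ is invariant under graph automorphisms. By transitivity each expected constraint equals its average, so $f$ is admissible.

Vertex-transitivity also implies that $\sum_{l:\mu_l=\mu}u_l(i)^2$ equals the multiplicity of $\mu$, for every $i$. Hence $\|s\|\le1$. Orthonormality and $A\ge1$ give $\Sigma_s\preceq I/n$. Finally $\Ew\ip{s,\xi}=\sqrt{Z_n/n}/A$, and Lemma~\ref{lem:norm}(b) completes the proof. \hfill$\blacksquare$

\smallskip
{\bf\noindent Proposition~\ref{prop:sep}.} Let $a_{ji}=\|f_j(x_i)\|_{L^2}$. Splitting $\xi$ by agent and using Lemma~\ref{lem:norm}(a) gives $N(\xi)\le\frac1{V\sqrt T}\sum_ia_{ii}$. Bessel's inequality gives $\sum_ia_{ji}^2\le R^2$ for each $j$, so $a_{ii}\le R$. Also $a_{ii}\le\gamma+a_{ji}$ whenever $j=i$ or $j$ is a neighbor of $i$. Averaging over these $V(d+1)$ pairs and using Cauchy--Schwarz gives $\frac1V\sum_ia_{ii}\le\gamma+R/\sqrt{d+1}$.

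For the lower bound, take independent standard normal $z_i$ and the admissible field
\[
f_j=\frac R{2\sqrt{d+1}}\sum_{i=j\text{ or }i\sim j}z_i\,\kappa(x_i,\cdot)+\min\{\gamma,R/2\}\,z_j\,\kappa(x_j,\cdot).
\]
The function $s(i,x_i)=z_i/\sqrt T$ is a probe, and
\[
\Ew\ip{s,\xi}=T^{-1/2}\Big(\frac R{2\sqrt{d+1}}+\min\{\gamma,R/2\}\Big).
\]
Lemma~\ref{lem:norm}(b) completes the proof. \hfill$\blacksquare$

\end{document}
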